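# The Thermodynamic Cost of Computing over a Molecular Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two devices hold separate inputs and exchange molecules through an ideal solution, in which a molecule leaving either device reaches the other with probability $\eta$. We ask how much work they need for one of them to learn a function of both inputs, when time, device size and scheduling are free. We show that the work is at most proportional to the length of the output, regardless of the communication complexity of the function. In the limit of dilute solutions, long outputs and small error, the hardest functions cost exactly $kT/\eta^2$ per nat of output. A protocol using only reservoirs achieves this, and no interactive protocol obeying the second law does better.

## I. Introduction

Cells spend free energy to signal to one another, and it is natural to compare this expense with Landauer's $kT$ per nat [1]. Eckford, Kuznets-Speck, Hinczewski and Thomas [2] made the comparison for a transmitter built from two reservoirs. With perfect transport, the free energy needed to create their transmitter can be as low as $kT$ per nat sent. They left open the effect of diffusion.

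Landauer argued that lossless communication requires no dissipation [3], so any dissipation bound must depend on the medium. Bryant and Machta computed the cost of weak diffusive signals [4]. Entropy production and work have been related to the information carried by other classes of channels in [5]–[7]. These results price the transfer of a message in one direction.

Often, however, the purpose of signaling is to settle a question that depends on what both parties know. The obvious estimate of the cost is then the price of a bit times the number of bits that must be exchanged. Braverman and Mao proved a statement of this kind: when a sender pays for the bias of each noisy bit, the energy of interaction equals external information complexity up to a constant factor [8]. In their model, the inner product of two $n$-bit strings needs energy proportional to $n$ [9].

In this paper we show that the thermodynamic cost follows a different law. We keep the solvent and solute molecules of [2], add lossy transport that is symmetric between the two devices, and allow arbitrary finite devices that obey the second law. Time, size and scheduling are not charged. Our main result (Theorem 1) has two halves.

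- **Every** function with $M$ possible values can be computed, at a fixed error probability, with work $O(kT\log M)$. In particular, an inner product modulo 2 of any length costs a bounded amount of work. For dilute solutions and large $M$, the work per nat of output is at most $kT/\eta^2$, up to a vanishing term.
- The constant $1/\eta^2$ is **optimal**. As the inputs grow, it is needed for table lookup, for affine inner products and for almost all functions, even by devices that amplify, use feedback or recover energy.

The protocol is slow: its duration is proportional to the number of possible inputs of the device that learns the answer.

The protocol is a molecular version of communication by reflection [10] (cf. energy reuse in [11]), combined with pulse-position signaling [12]. Related savings are known in noiseless models, from synchronized clocks [13] and from a shared "dirty" register [14]. The converse uses an information balance in the style of [15], the "cost of forgetting" of Laurière and Touchette [16], and the discrepancy method [9]. Its new step shows that a cheap protocol for a hard function must forget a definite amount of information, and that the medium charges for this at an exact rate.

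## II. Physical Model and Concepts

### A. Free energy and work

Logarithms are natural, $k$ is Boltzmann's constant, $T$ is the temperature, and $D(\cdot\|\cdot)$ is relative entropy. A finite system with Gibbs distribution $\pi>0$ and actual distribution $p$ has free energy $kT\,D(p\|\pi)$ above equilibrium.

An *operation* on the system is a stochastic matrix $K$ together with a function $w$, where $w(s)$ is the mean work used from initial state $s$. Work includes chemical fuel, and is negative when energy is recovered. Energy levels may be moved during an operation and are restored at its end. We admit every pair $(K,w)$ that obeys the second law [17]:
$$
\sum_s p(s)w(s)\;\ge\; kT\big[D(pK\|\pi)-D(p\|\pi)\big]\quad\text{for all } p. \tag{1}
$$
Compositions and mixtures of operations are again operations. If $\pi K=\pi$, then (1) holds with $w=0$, and we call the operation *passive*.

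Write $d(a\|b)$ for the binary relative entropy. Let $d_+(a\|b)$ equal $d(a\|b)$ if $a>b$ and zero otherwise; it is nondecreasing in $a$ and nonincreasing in $b$. For any event $\Gamma$, data processing gives
$$
D(P\|Q)\ge d\big(P(\Gamma)\,\|\,Q(\Gamma)\big)\ge P(\Gamma)\log\frac1{Q(\Gamma)}-\log 2. \tag{2}
$$

### B. Reservoirs

Each molecule has a *type*, solvent (0) or solute (1). The ambient solution has solute mole fraction $c\in(0,1)$, so the equilibrium law of a type is $\pi_0=\mathrm{Bernoulli}(c)$.

A *reservoir* of size $n$ holds $n$ molecules and has Gibbs distribution $\pi_0^{\otimes n}$. Our protocol uses two operations on reservoirs.

- *Preparation* fills the reservoir with solute. Done quasi-statically, it takes work $nkT\log(1/c)$.
- *Exchange* swaps an arriving molecule with a uniformly chosen molecule of the reservoir. It is passive.

## III. Communication Model

### A. Two-way molecular channel

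The devices, Alice and Bob, each have one port. In a *contact*, one molecule arrives at a port and one molecule, not necessarily the same, departs. Because the solution is ideal, molecules move in a way that does not depend on their types.

**Assumption 1.** From time 0, *fresh* molecules, which have had no previous contact, arrive at each port as independent Poisson processes of rate $\lambda>0$. Their types are i.i.d. $\pi_0$. Each departing molecule keeps its type and is given an independent *fate*:

- with probability $\rho$ it is *returned* to the same port;
- with probability $(1-\rho)\eta$ it is *delivered* to the other port;
- with probability $(1-\rho)(1-\eta)$ it is *lost*.

Here $0\le\rho<1$ and $0<\eta<1$. In the first two cases the fate includes a positive, finite travel time, drawn from an arbitrary fixed distribution for that case.

Thus $\eta$ is the probability that an undisturbed molecule leaving one port ever reaches the other. For diffusion in three dimensions between two spheres of radius $a$ at distance $r\gg a$, one has $\eta\approx a/r$ [18].

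### B. Protocols and their cost

Alice has an input $X\in\mathcal X$ and Bob has an input $Y\in\mathcal Y$, both from finite sets. Bob wants to know $f(X,Y)\in[M]=\{1,\dots,M\}$, where $M\ge2$.

A *protocol* specifies two finite-state devices and a deadline. The devices start in their Gibbs distributions, independently of each other, the inputs and the medium. Each device performs an operation on its own state at time 0 and at the deadline. At each of its contacts, it performs an operation on its state together with the type of the molecule at the port. Bob's answer $\hat Z$ is a function of $Y$ and his final state.

**Assumption 2.** A device's choice of operation may depend, at no cost, on its input and on the times of its contacts so far. There is no limit on the deadline or on the sizes of the devices.

This is the usual treatment of an external control schedule. Anything a device does between contacts can be merged into its next operation.

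The cost $G$ of a protocol is the expected total work of both devices. For independent uniform inputs, let $G^*(f,\epsilon)$ be the infimum of $G$ over protocols with $\Pr(\hat Z\ne f(X,Y))\le\epsilon$. Let
$$
G^*(M,\epsilon)=\sup_f G^*(f,\epsilon),
$$
where the supremum runs over all $M$-valued functions with inputs of any size.

### C. Hard functions

For independent uniform inputs, define the *discrepancy*
$$
\Delta(f)=\max_{a,b}\ \mathbb E\Big[a(X)\sum_{z}b(Y,z)\Big(\mathbf 1\{f(X,Y)=z\}-\frac1M\Big)\Big]. \tag{3}
$$
The maximum is over $0\le a\le1$ and $b\ge0$ with $\sum_z b(y,z)\le 1$ for every $y$. Note that $\Delta(f)>0$. Appendix B verifies three examples.

- *Table lookup*, $f(x,y)=x_y$ with $x\in[M]^N$ and $y\in[N]$, has $\Delta\le(MN)^{-1/2}$.
- The *affine inner product* $x_0+\sum_{j=1}^n x_jy_j$ over a field with $M$ elements has $\Delta\le M^{-(n+1)/2}$.
- All but a fraction $(2M+2)^{-N}$ of the functions on $[N]\times[N]$ have $\Delta\le\sqrt{\log(2M+2)/N}$.

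## IV. Energy per Unit Information

### A. Free energy required to read a function value

Divide time into one *frame* for each $y'\in\mathcal Y$. A frame consists of a *probe slot* of length $\tau_0$, followed by $M$ *reply slots* of length $\tau_1$. A device that has a reservoir *connected* performs an exchange at every contact. Otherwise it lets arriving molecules depart untouched.

- *Alice*, with input $x$, has one equilibrium reservoir of size $n_A$ for each frame. In frame $y'$ she connects it during the probe slot and during reply slot $f(x,y')$.
- *Bob*, with input $y$, prepares one reservoir of $n$ solute molecules and connects it during the probe slot of frame $y$. He also has $M$ equilibrium reservoirs of size $n_B$, and connects the $z$th during reply slot $z$ of frame $y$. He answers with the index of the one that ends with the most solute.

In effect Alice answers every possible question, and her answers are free because she is passive. Only the frame that Bob probes is out of equilibrium. The total work is
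$$
G=nkT\log(1/c). \tag{4}
$$

The prepared molecules cross the channel twice, so about $\eta^2n$ of them come back. Appendix A proves the following.

**Lemma 1.** *For each $\delta\in(0,1)$ there are constants $\kappa$ and $n_0$, not depending on $c$, $f$ or $M$, with this property. For $n\ge n_0$ one can choose $\tau_0,\tau_1,n_A=O(n)$ and $n_B\le\kappa n$ so that, for every $(x,y)$, with probability at least $1-\delta$:*

1. *at least $(\eta^2-\delta)n$ prepared molecules end in Bob's reservoir $f(x,y)$; and*
2. *at most $\delta n$ end in his other $M-1$ reply reservoirs together.*

**Proposition 1.** *Fix $0<\epsilon<1$. For every $c$ there is a constant $C$, depending only on the medium and $\epsilon$, such that $G^*(M,\epsilon)\le CkT\log M$ for all $M\ge2$. Moreover,*
$$
\limsup_{c\to0}\ \limsup_{M\to\infty}\ \frac{G^*(M,\epsilon)}{\log M}\le(1-\epsilon)\frac{kT}{\eta^2}. \tag{5}
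$$

*Proof.* Take $\delta<\min(\epsilon/2,\eta^2/3)$ and put $\beta=\eta^2-2\delta$. Condition on the movements of all molecules, and suppose that the event of Lemma 1 holds. Movements do not depend on types, so the unprepared molecules still have i.i.d. types. Hence a reply reservoir with $R$ prepared molecules contains $R+\mathrm{Binomial}(n_B-R,c)$ solute molecules.

The mean count in the correct reservoir exceeds that in any other by at least $(1-c)\beta n$. By Hoeffding's inequality and a union bound, the error probability is at most
$$
\delta+M\exp\big(-(1-c)^2\beta^2n/\kappa\big).
$$
So $n=O(\log M)$ suffices, and (4) gives the first claim.

For small $c$ we use a sharper bound. A wrong reservoir can tie with or beat the correct one only if it contains at least $\beta n$ unprepared solute molecules. A union bound over subsets shows that this has probability at most $2^{\kappa n}c^{\beta n}$. Let $c$ be small enough that $\beta\log(1/c)>\kappa\log2$, and take
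$$
n=\left\lceil\frac{\log(M/\delta)}{\beta\log(1/c)-\kappa\log 2}\right\rceil ,
$$
which exceeds $n_0$ for large $M$. The error probability is then at most $2\delta$.

Finally, let Bob skip the preparation with probability $\epsilon-2\delta$. The error is at most $\epsilon$, and (4) gives
$$
\limsup_{M\to\infty}\frac{G^*(M,\epsilon)}{\log M}\le\frac{(1-\epsilon+2\delta)\,kT\log(1/c)}{\beta\log(1/c)-\kappa\log2}.
$$
Let $c\to0$ and then $\delta\to0$. ∎

### B. Free energy and information carried by a molecule

We now consider an arbitrary protocol. Number the contacts in time order, breaking ties by a fixed rule, and let $\nu$ be the number before the deadline. Then $\mathbb E\nu<\infty$ (Appendix A).

Let $\Omega_i$ consist of all fresh arrival times and the fates of the first $i-1$ departures, and let $\Omega=\Omega_{\nu+1}$. These variables contain no types, and $\Omega$ is independent of the inputs. The record $\Omega_i$ determines whether $i\le\nu$, as well as the time and port of contact $i$. The $i$th fate is independent of $\Omega_i$.

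Given $\Omega$, the protocol is a finite sequence of stochastic maps on finite sets. The conditional law of everything up to and including the operation at contact $i$ depends only on $\Omega_i$.

Define *Alice's side* $A$ to consist of $X$, her state, and the types of all molecules in flight toward her port. Define *Bob's side* $B$ in the same way. Just after the operation at contact $i$, let:

- $U_i$ be the type of the departing molecule;
- $S_i$ be the side from which it departs, with $U_i$ excluded;
- $R_i$ be the other side.

Let $p_i(u|s,r)$ and $p_i(u|s)$ be the conditional laws of $U_i$ given $(S_i,R_i)$ and given $S_i$, for the given value of $\Omega_i$. Still for that value of $\Omega_i$, define
$$
e_i=\mathbb E\,D\big(p_i(\cdot|S_i,R_i)\,\|\,\pi_0\big),\qquad h_i=I(U_i;R_i|S_i).
$$
Thus $kTe_i$ is the free energy that leaves with the molecule. The quantity $h_i$ is the information about the other side that the sender *forgets* by letting the molecule go. Both $h_i$ and $I(U_i;S_i|R_i)$ are at most $I(U_i;S_i,R_i)\le e_i$, and $e_i$ is uniformly bounded. Put
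$$
\mathcal E=(1-\rho)\,\mathbb E\sum_{i\le \nu}e_i,\qquad \mathcal H=(1-\rho)\,\mathbb E\sum_{i\le \nu}h_i .
$$
Since the $i$th fate is independent of $\Omega_i$, the expected sums of $e_i$ over delivered and over lost molecules are $\eta\mathcal E$ and $(1-\eta)\mathcal E$. The same holds for $h_i$ and $\mathcal H$.

**Lemma 2.** *For any protocol and any joint law of the inputs, let $J=I(X;\hat Z|Y)$. Then*
$$
\frac G{kT}\ge J+(1-\eta)\mathcal E,\qquad \eta\,\mathcal E\ge J+\mathcal H. \tag{6}
$$
*Consequently,*
$$
\frac G{kT}\ \ge\ \frac J\eta+\frac{1-\eta}{\eta}\,\mathcal H. \tag{7}
$$

*Proof.* Fix $\Omega=\omega$, and let $J_\omega=I(X;\hat Z|Y,\Omega=\omega)$. Since $\Omega$ is independent of the inputs, $\mathbb EJ_\Omega=I(X;\hat Z,\Omega|Y)\ge J$.

*Free energy balance.* Consider the joint law of the two device states and all types in flight, given $(X,Y)$. Let $F$ be its relative entropy from the product of the equilibrium laws, averaged over $(X,Y)$. Initially $F=0$, and adjoining a fresh molecule does not change $F$.

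Suppose an operation acts on a part $\sigma$ of the system, and $\sigma'$ is the rest. For fixed inputs,
$$
D(P_{\sigma\sigma'}\|\pi_\sigma\otimes\pi_{\sigma'})=D(P_\sigma\|\pi_\sigma)+D(P_{\sigma'}\|\pi_{\sigma'})+I(\sigma;\sigma').
$$
By (1), the first term rises by at most the mean work divided by $kT$. The second term is unchanged, and the third cannot increase.

A returned or delivered molecule stays in the system. By the chain rule, removing a lost molecule lowers $F$ by exactly $e_i$. At the deadline, $F$ is at least the mutual information between $(X,Y)$ and Bob's state, and hence at least $J_\omega$. Summing the changes and averaging over $\omega$ gives the first inequality in (6).

*Information balance.* Now follow $I(A;B)$, which starts at $I(X;Y)$. Fresh molecules and operations cannot increase it. After the operation at contact $i$, it equals $I(S_i,U_i;R_i)$. The fate then acts as follows.

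- If the molecule is returned, the value is unchanged.
- If it is lost, the value becomes $I(S_i;R_i)$, a decrease of $h_i$.
- If it is delivered, the value becomes $I(S_i;R_i)+I(U_i;S_i|R_i)$, a change of at most $e_i-h_i$.

At the deadline, $I(A;B)\ge I(X;Y,\hat Z)=I(X;Y)+J_\omega$. Summing and averaging gives $J\le\eta\mathcal E-\mathcal H$. Eliminating $\mathcal E$ from (6) gives (7). ∎

### C. Forgetting is necessary

By (7), each forgotten nat adds $kT(1-\eta)/\eta$ to the bound. We next show that a hard function cannot be computed cheaply without forgetting about $1/\eta$ nats for each nat of output.

**Lemma 3.** *Let the inputs be independent and uniform, and suppose $\Delta=\Delta(f)<1/16$. Put $\gamma=\frac14\log(1/\Delta)$. Every protocol with error probability at most $\epsilon$ satisfies*
$$
\eta\,\mathcal H\ \ge\ d_+\Big(1-\epsilon-\theta_0\,\Big\|\,\frac1M+\sqrt\Delta\Big),\qquad \theta_0=\frac{\eta\,\mathcal E+\log2}{\gamma-\log 2}. \tag{8}
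$$

*Proof.* We compare three auxiliary processes. Each runs the protocol with one change. When the $i$th molecule is delivered, its type is discarded and a new type $V_i$ is added to the receiving side. The processes differ only in the law of $V_i$:

| Process | Law of $V_i$ |
|---|---|
| $P$ | $p_i(\cdot\mid S_i,R_i)$ |
| $Q$ | $p_i(\cdot\mid S_i)$ |
| $Q_0$ | $\pi_0$ |

The kernels $p_i$ are those of the original protocol. Where they are undefined, we take them to be $\pi_0$. The letters $P,Q,Q_0$ denote laws of the whole history, including $\Omega$ and the inputs.

*Step 1: $P$ reproduces the protocol.* Under $P$, the new type has the same conditional law, given both sides, as the type it replaces. By induction, given $\Omega$, the law of $(A,B)$ at each stage is the same as in the original protocol. In particular, the event $\mathcal C=\{\hat Z=f(X,Y)\}$ has $P(\mathcal C)\ge1-\epsilon$.

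The three processes have the same transitions except for the draws of the $V_i$. Since $(S_i,R_i)$ has its original law under $P$, the chain rule gives
$$
D(P\|Q)=\eta\,\mathcal H,\qquad D(P\|Q_0)=\eta\,\mathcal E. \tag{9}
$$

*Step 2: truncation.* We have $dQ/dQ_0=L_AL_B$, where
$$
L_A=\prod_{i\ \text{delivered from Alice}}\frac{p_i(V_i|S_i)}{\pi_0(V_i)}
$$
and $L_B$ is the corresponding product for Bob. Each factor $L_A$, $L_B$ is itself a likelihood ratio, so it has mean one under $Q_0$.

Let $\Gamma=\{L_A\le e^\gamma,\ L_B\le e^\gamma\}$. Markov's inequality gives $Q_0(\Gamma^c)\le2e^{-\gamma}$. Then (2) and (9) give $P(\Gamma^c)\le\theta_0$, so
$$
P(\mathcal C\cap\Gamma)\ge1-\epsilon-\theta_0. \tag{10}
$$

*Step 3: $Q$ cannot compute $f$.* Let $W$ consist of $\Omega$ and all the $V_i$. Under $Q_0$, $W$ is independent of the inputs. Given $W$, the history of Alice's side is generated from $X$, her own randomness and the fresh types at her port, and likewise for Bob. The two histories are therefore conditionally independent. Moreover, $L_A$ depends only on $W$ and Alice's history, while $L_B$ and $\hat Z$ depend only on $W$ and Bob's.

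Define
$$
a_W(x)=e^{-\gamma}\,\mathbb E_{Q_0}\big[L_A\mathbf 1\{L_A\le e^\gamma\}\,\big|\,X=x,W\big],
$$
$$
b_W(y,z)=e^{-\gamma}\,\mathbb E_{Q_0}\big[L_B\mathbf 1\{L_B\le e^\gamma,\ \hat Z=z\}\,\big|\,Y=y,W\big].
$$
These functions are admissible in (3). By conditional independence,
$$
Q(\mathcal C\cap\Gamma)-\frac{Q(\Gamma)}M
=e^{2\gamma}\,\mathbb E_{Q_0}\Big[a_W(X)\sum_z b_W(Y,z)\Big(\mathbf 1\{f(X,Y)=z\}-\frac1M\Big)\Big]
\le e^{2\gamma}\Delta .
$$
Since $e^{2\gamma}\Delta=\sqrt\Delta$, we have $Q(\mathcal C\cap\Gamma)\le 1/M+\sqrt\Delta$. Now apply the first inequality in (2) to the event $\mathcal C\cap\Gamma$, and use (9) and (10). ∎

### D. Minimum energy per nat

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, fix $0<\epsilon<1$.*

**(a)** *For every $c$, every $M$-valued function $f$ satisfies $G^*(f,\epsilon)\le CkT\log M$, where $C$ depends only on the medium and $\epsilon$.*

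**(b)** *For every $c$ and $M$, any sequence of $M$-valued functions with $\Delta(f_j)\to0$ satisfies*
$$
\liminf_{j\to\infty}G^*(f_j,\epsilon)\ \ge\ \frac{kT}{\eta^2}\,d_+\Big(1-\epsilon\,\Big\|\,\frac1M\Big).
$$

**(c)** *In the dilute limit,*
$$
\lim_{c\to0}\ \limsup_{M\to\infty}\ \frac{G^*(M,\epsilon)}{\log M}=(1-\epsilon)\,\frac{kT}{\eta^2},
$$
*and the same holds with $\liminf$. Both statements remain true with $G^*(f_M,\epsilon)$ in place of $G^*(M,\epsilon)$, for any $M$-valued functions $f_M$ with $\log(1/\Delta(f_M))/\log M\to\infty$.*

*Proof.* Part (a) and the upper bounds in (c) are Proposition 1.

For the lower bounds, consider any protocol with cost $G$ and error at most $\epsilon$, for a function with $\Delta<1/16$. By (6), $\mathcal E\le G/((1-\eta)kT)$. Hence
$$
\theta_0\le\theta:=\frac{\eta G/((1-\eta)kT)+\log2}{\frac14\log(1/\Delta)-\log2}.
$$
Put $\ell=d_+(1-\epsilon-\theta\,\|\,1/M+\sqrt\Delta)$. Lemma 3 gives $\mathcal H\ge\ell/\eta$.

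Next, $J=D(P_{XY\hat Z}\|P_{XY}P_{\hat Z|Y})$, where these are the laws in the original protocol. Under the second law in this divergence, the answer is correct with probability at most $1/M+\Delta$, by (3) with $a\equiv1$. So (2) gives $J\ge\ell$.

Substituting both bounds into (7),
$$
\frac G{kT}\ \ge\ \frac\ell\eta+\frac{1-\eta}{\eta^2}\,\ell\ =\ \frac1{\eta^2}\,d_+\Big(1-\epsilon-\theta\,\Big\|\,\frac1M+\sqrt\Delta\Big). \tag{11}
$$

For (b), apply (11) to nearly optimal protocols. Their costs are bounded by (a), so $\theta\to0$, and the claim follows.

For (c), nearly optimal protocols for $f_M$ have $G=O(\log M)$ by (a). Thus $\theta\to0$, and eventually $\sqrt\Delta\le1/M$. For every $c$, (11) and (2) then give
$$
G^*(f_M,\epsilon)\ge\frac{kT}{\eta^2}\Big[(1-\epsilon-o(1))\log\frac M2-\log2\Big].
$$
Table lookup with $N=2^M$ is such a sequence, and $G^*(M,\epsilon)\ge G^*(f_M,\epsilon)$. ∎

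For example, by (b), one reliable bit read from a very large remote table costs at least about $kT\log2/\eta^2$. By (a), its cost stays bounded as the table grows.

## V. Discussion and Conclusion

In this model, the work needed to compute a function is bounded in terms of the length of its answer, however much communication the function conventionally requires.

**Messages and questions.** A plain message is the case $f(x,y)=x\in[M]$. Here (7) and Fano's inequality give at least $(1-\epsilon)kT/\eta$ per nat as $M\to\infty$, for arbitrary devices. This is attained in the dilute limit if Alice prepares the molecules herself and releases them in slot $x$: the proof of Proposition 1 applies with one crossing in place of two. As $\eta\to1$, both this cost and that of Theorem 1 approach the $kT$ of [2]. With loss they separate. In three dimensions, a nat of a message costs about $(r/a)\,kT$, while a nat of the answer to a hard question costs about $(r/a)^2\,kT$.

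**The role of forgetting.** Suppose the devices keep a copy of each type as they send it. Then $\mathcal H=0$, and Lemma 3 forces $G=\Omega(kT\log(1/\Delta))$ as $\Delta\to0$, for fixed $M$ and $\epsilon<1-1/M$. This recovers a cost that grows with the inputs, as in [8]. The saving in Theorem 1 is possible only because a device can pass molecules on without retaining their types.

**Limitations.** Lemmas 2 and 3 hold, with the same proofs, for any finite set of molecular types. The matching upper bound is proved only in the dilute limit. The protocol takes time $O(|\mathcal Y|M\log M)$, its devices are correspondingly large, and its clock and switching are free by Assumption 2. We have not determined the cost under a time limit. For unequal capture probabilities $\eta_A$ and $\eta_B$, the protocol uses $kT/(\eta_A\eta_B)$ per nat, but we have not shown that this is optimal. The exact cost of functions of intermediate hardness also remains open.

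## Appendix

### A. Proof of Lemma 1

Each contact produces at most one later contact, with probability $q=\rho+(1-\rho)\eta<1$. The $j$th descendants of fresh arrivals therefore have total intensity at most $2\lambda q^j$. So the expected number of contacts in any interval of length $t$ is at most $\Lambda t$, where $\Lambda=2\lambda/(1-q)$.

Put $\alpha=\delta^2/24$. Consider a slot of length $t$ in which a sending reservoir of size $m$ is connected at one port and a receiving reservoir of size $m'$ at the other. Choose
$$
t=\frac{2m}{\alpha\lambda(1-\rho)},\qquad m'=\Big\lceil\frac{\Lambda t}{\alpha}\Big\rceil. \tag{12}
$$
A molecule that starts the slot in the sending reservoir *behaves* if one of two things happens during the slot. Either it is lost without reaching the other port, or it enters the receiving reservoir and stays there until the slot ends. Failure to behave requires one of the following three events.

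1. *It waits in the sending reservoir for a total time of at least $t/2$ before its first non-returned departure.* Fresh arrivals alone eject it at rate $\lambda/m$, so each stay has conditional mean at most $m/\lambda$. The expected number of stays is at most $1/(1-\rho)$. By Markov's inequality, this event has probability at most $\alpha$.
2. *Its travel times, up to and including that departure, total at least $t/2$.* This total is bounded by an almost surely finite variable whose law does not depend on $m$. The probability is at most $\alpha$ for large $m$.
3. *It is ejected from the receiving reservoir during the slot.* Each contact does this with conditional probability at most $1/m'$. The probability is at most $\Lambda t/m'\le\alpha$.

Use (12) with $m=n$ to define $(\tau_0,n_A)$, and with $m=n_A$ to define $(\tau_1,n_B)$. Then $n\le n_A\le n_B\le\kappa n$ for a constant $\kappa$, and $\tau_0,\tau_1=O(n)$.

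Call a prepared molecule *regular* if it behaves in the probe slot of frame $y$ and, should it reach Alice, also in reply slot $f(x,y)$. Her reservoir is disconnected between these two slots. Each prepared molecule is irregular with probability at most $6\alpha$. By Markov's inequality, with probability at least $1-\delta/2$, at most $\delta n/2$ are irregular.

Since every departure receives an independent fate, we may draw the fates from separate i.i.d. lists, one for each molecule and port. Call a prepared molecule *lucky* if the first non-returned fate in each of its two lists is a delivery. These events are independent and have probability $\eta^2$. For large $n$, with probability at least $1-\delta/2$, at least $(\eta^2-\delta/2)n$ molecules are lucky.

A regular lucky molecule ends in Bob's reservoir $f(x,y)$, and a regular unlucky molecule is lost. Both claims follow. ∎

### B. Discrepancy of the examples

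The expression in (3) is bilinear, so its maximum is attained at extreme points. We may therefore take $a$ to be the indicator of a set, and $b(y,z)=\mathbf 1\{y\in\mathcal T,\ z=g(y)\}$ for some $\mathcal T\subseteq\mathcal Y$ and $g:\mathcal T\to[M]$.

For table lookup and the affine inner product, the variables $f(X,y)$, $y\in\mathcal Y$, are uniform and pairwise independent. Hence
$$
\psi(X)=\frac1{|\mathcal Y|}\sum_{y\in\mathcal T}\Big(\mathbf 1\{f(X,y)=g(y)\}-\frac1M\Big)
$$
has $\mathbb E\psi^2\le1/(M|\mathcal Y|)$. The Cauchy–Schwarz inequality gives $\mathbb E[a\psi]\le(M|\mathcal Y|)^{-1/2}$.

For a uniformly random $f$ on $[N]\times[N]$, there are at most $2^N(M+1)^N$ extreme points. By Hoeffding's inequality, each gives a value above $t$ with probability at most $e^{-2N^2t^2}$. Take $t^2=\log(2M+2)/N$ and apply a union bound. ∎
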